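# Simulating small-angle Gaussian mixture initializations in polynomial time: few-body circuits and degree-limited CZ circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian and Gaussian mixture initializations give variational quantum circuits large gradients at any depth. We ask whether the region in which they start can be simulated classically. Existing guarantees for small angles on general architectures need bounded total variance, and they take quasi-polynomial time at inverse-polynomial accuracy. We give a classical algorithm whose cost is polynomial in the problem size, the inverse error and the inverse failure probability, and which lets the total variance grow linearly with the number of qubits. It covers two classes of circuits with the all-zero input. The first consists of layers of commuting few-body Pauli rotations with arbitrary connectivity, where the largest variance seen by a qubit or a Hamiltonian term, summed over the layers, is bounded. The second is the depth-$L$ hardware-efficient ansatz with the Shi–Shang initialization of variance $1/(2LS)$, where the Hamiltonian terms have weight $O(S)$ and the accumulated CZ graphs have degree $O(S)$. With high probability, the surrogate is accurate on a whole ball around the initial point. We also prove that, on an instance belonging to both classes, every Taylor, Fourier or Pauli-path truncation with a fixed set of terms needs superpolynomially many of them at inverse-polynomial accuracy. Local observables with CZ graphs of unbounded degree remain open.

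---

*Introduction.*—Variational quantum algorithms minimize an expectation value over the angles of a quantum circuit. With uniformly random angles, deep circuits typically have exponentially small gradients, a phenomenon known as a barren plateau [1]. Narrow initial distributions remove this obstacle for local observables [2,3]. Shi and Shang [4] extended the approach to global observables by drawing the last block of a hardware-efficient ansatz from Gaussian mixtures. For an observable of weight $S$ and a circuit of $L$ blocks, they use the variance $1/(2LS)$ and obtain a gradient bound independent of the number of qubits $N$.

Large gradients justify a quantum computer only if a classical one cannot supply them. Cerezo *et al.* [5] argued that the structure behind proofs of trainability usually allows classical simulation, and they listed Gaussian initialization among their examples. The rigorous results for general architectures leave two gaps.

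The first gap is the width. Lerch *et al.* [6] simulate any circuit of Clifford gates and $m$ Pauli rotations whose angles have variance $O(1/m)$, and Meyer *et al.* [7] give a Taylor surrogate for the same region. The total variance is then bounded, whereas in Ref. [4] it is $N/S$. The algorithm of Angrisani *et al.* [8] requires locally scrambling layers, which small angles do not provide.

The second gap is the time. The algorithms of Refs. [6,8] take time $m^{O(\log(1/\varepsilon\delta))}$ for error $\varepsilon$ and failure probability $\delta$. A quantum computer reaches inverse-polynomial accuracy in polynomial time, so these bounds leave room for a superpolynomial advantage. Cluster expansions avoid this cost for short evolutions on bounded-degree graphs [9], but they rely on the degree bound. An analogous quasi-polynomial barrier was recently removed for a different task, estimating output probabilities of constant-depth circuits [10].

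Our main tool is color coding [11]. It sums over small subgraphs by assigning random colors and remembering only which colors have been used. Hopkins and Steurer [12] used it to evaluate low-degree statistical estimators in polynomial time. We combine it with two other known devices: evaluating a noncommutative arithmetic circuit on the matrices of an automaton [13], and testing equality with random roots of unity [14]. The new step is to apply them to a quadratic recursion for the Heisenberg evolution, with matrices that reproduce the signs of Pauli products at bounded variance.

In this letter we close both gaps for two classes of circuits. We prove the following.

1. Few-body circuits with bounded variance per qubit and per Hamiltonian term, in the layerwise sense of Theorem 1, have polynomial-time surrogates for any connectivity and depth.
2. The same holds for the initialization of Ref. [4] when the term weights and the degrees of the accumulated CZ graphs are $O(S)$.
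3. No fixed truncation of a Taylor, Fourier or Pauli-path series can achieve either result.

*Notations and framework.*—Let $R_G(\theta)=e^{-i\theta G/2}$ for a Pauli string $G$. The cost function is

$$f(\theta)=\langle\mathbf 0|U(\theta)^\dagger HU(\theta)|\mathbf 0\rangle,\qquad H=\sum_{a=1}^M c_aP_a,\qquad \sum_a|c_a|\le1 .$$

Here the $P_a$ are Pauli strings, and $U$ consists of Clifford gates and $m$ Pauli rotations with independent angles.

Angle $t$ is drawn from a mixture of Gaussians with variance $\sigma_t^2>0$ and centers in $\frac\pi2\mathbb Z$. As in Ref. [4], $\mathcal G_1(\sigma^2)$ has the center $0$, $\mathcal G_2(\sigma^2)$ has the centers $\pm\pi/2$, and $\mathcal G_3(\sigma^2)$ has the centers $0,\pm\pi$.

Once the mixture components are chosen, their centers are Clifford gates. We move all Clifford gates to the end and absorb them into $H$. This gives the *normal form*

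$$U(\theta)=R_{G_m}(\theta_m)\cdots R_{G_1}(\theta_1),\qquad \theta_t\sim\mathcal N(0,\sigma_t^2),$$

where $\theta$ now denotes the deviation from the centers. Signs of generators are absorbed into the angles.

An $(\varepsilon,\delta,R)$-*surrogate* is a polynomial $\tilde f$ that a randomized classical algorithm builds from the normal form, without seeing $\theta$. With probability at least $1-\delta$ over $\theta$ and the algorithm's coins, it must satisfy

$$|\tilde f(\theta+h)-f(\theta+h)|\le\varepsilon\quad\text{for all } h\text{ with }\sum_t h_t^2/\sigma_t^2\le R^2. \tag{1}$$

Its *cost* is the number of arithmetic operations needed to build it and evaluate it once. The case $R=0$ is the usual average-case guarantee.

The hardware-efficient ansatz of Ref. [4] has $L$ blocks. Block $\ell$ applies a set $CZ_\ell$ of controlled-$Z$ gates, then $R_x$ on every qubit, then $R_y$ on every qubit. The *accumulated graph* $\Gamma_\ell$ contains the pairs of qubits that occur an odd number of times in $CZ_1,\dots,CZ_\ell$.

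*Main results.*—We begin with few-body rotations.

**Theorem 1.** *Fix $w$ and $\Lambda$. Suppose the normal form is a sequence of layers, each consisting of commuting generators of weight at most $w$. Suppose there are numbers $\lambda_\ell$ with $\sum_\ell\lambda_\ell\le\Lambda$ such that, in layer $\ell$:*

- *the gates acting on any one qubit have total variance at most $\lambda_\ell$;*
- *the gates anticommuting with any one term of $H$ have total variance at most $\lambda_\ell$.*

*Then there is an $(\varepsilon,\delta,R)$-surrogate of cost at most*

$$\left(\frac{2NmM\,e^{R^2}}{\varepsilon\delta}\right)^{C}, \tag{2}$$

*where $C$ depends only on $w$ and $\Lambda$.*

*Proof idea.* The full proof is in the Supplemental Materials. Pauli paths with $k=O(R^2+\log(M/\varepsilon\delta))$ branchings suffice, but there can be $m^{\Omega(k)}$ of them, so we never list them. Heisenberg evolution respects products. The evolved generators therefore obey a closed quadratic recursion, with one operator for each gate. We run this recursion on random matrices of dimension $2^{O(k)}$, which reproduce the relevant Pauli products in expectation. Distinct sets of branchings give orthogonal functions of the angles, and this keeps the variance at $2^{O(k)}$.

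The theorem places no limit on the depth or on the number of partners of a qubit. In the hardware-efficient ansatz, however, the generators of the normal form can have large weight. The next theorem allows that weight to grow with $S$.

**Theorem 2.** *Fix $D\ge1$. Consider the hardware-efficient ansatz with $\sigma^2=1/(2LS)$, where $1\le S\le N$. Draw the angles of the first $L-1$ blocks from $\mathcal G_1(\sigma^2)$, and each angle of the last block from any of $\mathcal G_1(\sigma^2),\mathcal G_2(\sigma^2),\mathcal G_3(\sigma^2)$. Suppose every term of $H$ has weight at most $DS$ and every $\Gamma_\ell$ has maximum degree at most $DS$. Then there is an $(\varepsilon,\delta,R)$-surrogate of cost (2), where $C$ depends only on $D$.*

*Proof idea.* Randomly freezing most qubits lets the algorithm handle $k$ branchings at cost $S^{O(k)}$. A qubit flipped by a path must be flipped back, which has probability $O(1/S)$. Hence the neglected paths have total weight $S^{-\Omega(k)}$, and the two rates match.

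The quadratic recursion cannot be replaced by a better choice of paths. Let $\theta'$ and $\theta''$ be the angles in the first and second halves of the circuit.

**Theorem 3.** *For every $N\ge3$ there is an instance of Theorem 2 with $D=S=1$, $L=4(N-1)$ and $H$ a single $Z$, with the following property. Let $k$ be even with $2\le k\le N-1$, and let $a_i,b_i$ be square-integrable functions. If*

$$\mathbb E\Big|f(\theta)-\sum_{i=1}^K a_i(\theta')\,b_i(\theta'')\Big|^2<(2000k)^{-k},$$

*then $K>\frac12\binom{N-1}{k}$.*

*Proof idea.* We use the rank method of Nisan [15]. The observed qubit meets each other qubit briefly. Every set of $k$ partners then contributes its own diagonal block to the matrix of Hermite coefficients of $f$.

A Taylor monomial, a Fourier mode and a Pauli path are all products of this kind. So is the contribution of each Pauli string kept at the middle of the circuit by a fixed truncation rule. At root-mean-square error $1/N$, all these methods therefore need $N^{\Omega(\log N/\log\log N)}$ terms. Theorem 2, with the output clipped to $[-1,1]$, reaches the same error in polynomial time. The instance also satisfies Theorem 1, with $w=2$.

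*Applications.*—On a chain, a ring or any other bounded-degree hardware graph, Theorem 2 covers the initialization of Ref. [4] for every Pauli observable and every depth. For a global observable, meaning $S=\Omega(N)$, the degree condition is automatic. The theorem then holds for every sequence of CZ layers and every sum of Pauli terms.

Theorem 1 covers densely connected ansätze. For example, start from $|+\rangle^{\otimes N}$ and alternate $L$ times between two layers. The first has independent $ZZ$ rotations on all pairs, with variance $1/(NL)$. The second has independent $X$ rotations, with variance $1/L$. The total variance is $\Theta(N)$ and light cones reach every qubit, yet every few-body cost function has a polynomial-time surrogate.

The guarantee (1) is uniform in $h$, so it also applies to points chosen adaptively by an optimizer. The cost stays polynomial for $R=O(\sqrt{\log N})$. This ball is not infinitesimal. For $S=1$, shifting all $L$ angles of the $R_x$ gates on one qubit by $a/L$ needs only $R^2=2a^2$.

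Gradients follow from finite differences. Since $|\partial_t^2f|\le1$, a step $s=\min(\varepsilon,\sigma_t)$ and an $(s\varepsilon,\delta,R+1)$-surrogate give $\partial_tf$ to error $3\varepsilon$ throughout the ball of radius $R$.

*Conclusion.*—Under the hypotheses of Theorems 1 and 2, a quantum computer has no superpolynomial advantage in estimating the cost at a typical Gaussian mixture initialization, even at inverse-polynomial accuracy. The same holds throughout a ball around that point. Such an advantage must come from training that leaves the ball, or from a setting outside these hypotheses, such as a hard input state.

The results have limits. The exponents are large, and we claim no practical speedup. Unlike Ref. [6], we do not allow arbitrary Clifford gates. In particular, Ref. [4] permits local observables with CZ graphs of unbounded degree, and we do not settle that case.

---

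# SUPPLEMENTAL MATERIALS

## Preliminaries

It suffices to treat one Pauli term $O$ of the normal form and then replace $\delta$ by $\delta/M$.

A Pauli string *flips* a qubit if it acts there as $X$ or $Y$. Let $A$ be the set of qubits flipped by $O$. The *load* of a Pauli string is the total variance of the gates that anticommute with it.

**Refinement.** Replace each gate by $r$ consecutive copies. For a gate with angle $\theta$ and variance $\sigma^2$, give the copies the angles $\theta/r+y_i$. The algorithm obtains $y_1,\dots,y_r$ by drawing $r$ independent $\mathcal N(0,\sigma^2/r)$ numbers and subtracting their mean. The new angles are independent $\mathcal N(0,\sigma^2/r)$ variables that sum to $\theta$.

Refinement preserves all loads and the layer structure. A shift $h$ is divided equally among the copies, which preserves $\sum h_t^2/\sigma_t^2$.

From now on, $t=1,\dots,m'=rm$ labels the refined gates, with angles $x_t$ and variances $\beta_t<1$. For a set $T$ of gates, write $x^T=\prod_{t\in T}x_t$ and $\beta^T=\prod_{t\in T}\beta_t$.

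**Multilinear model.** Start from $O$. For $t=m',\dots,1$, apply the linear map that fixes each Pauli string commuting with $G_t$ and sends each anticommuting string $P$ to

$$\sqrt{1-\beta_t}\,P+x_t\,iG_tP. \tag{S1}$$

Take the expectation of the result in $|\mathbf 0\rangle$. This defines a multilinear polynomial

$$F(x)=\sum_T\hat F(T)x^T .$$

We write $F_{\le k}$ and $F_{>k}$ for its parts of degree at most $k$ and greater than $k$.

**Jump process.** The coefficients have the usual Pauli-path interpretation [6,8]. Read the gates from last to first, starting from $P=O$. Call a gate *active* if it anticommutes with the current $P$. At an active gate $t$, *jump* to $iG_tP$ with probability $\beta_t$.

The set of jumps determines the path. Thus $\hat F(T)=0$ unless $T$ is a possible jump set whose final string flips no qubit, and in that case

$$\hat F(T)^2\beta^T=\Pr[\text{the jump set is }T]. \tag{S2}$$

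For a multilinear polynomial $g$ and $0<\rho\le1$, define

$$\|g\|_\rho^2=\sum_T|\hat g(T)|^2\,\beta^T(1+\rho)^{|T|}.$$

## Technical lemmas

**Lemma 1.** *Suppose each original gate has variance at most $\Lambda$. Then some $r=\mathrm{poly}(m,R,\Lambda,1/\varepsilon,1/\delta)$ has the following property. With probability at least $1-\delta/2$, $F$ and $f$ differ by at most $\varepsilon/2$ throughout the ball in (1).*

*Proof.* Fix an original gate $G$, with angle $\theta$, variance $\sigma^2$ and shift $|h|\le R\sigma$. On operators anticommuting with $G$, the map $P\mapsto iGP$ squares to $-1$, so we may identify it with the imaginary unit. The true gate then acts as $e^{i(\theta+h)}$. Its copies act as $\prod_j(\sqrt{1-\beta}+iz_j)$, where $z_j=x_j+h/r$ and $\beta=\sigma^2/r$.

For small $z$ and $\beta$,

$$\log(\sqrt{1-\beta}+iz)=iz+\tfrac12(z^2-\beta)+O(|z|^3+\beta^{3/2}).$$

Moreover,

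$$\sum_jz_j^2=\sum_jx_j^2+\frac{2\theta h+h^2}{r},\qquad \mathbb E\Big|\sum_jx_j^2-\sigma^2\Big|\le\frac{\sqrt2\,\sigma^2}{\sqrt r},\qquad \mathbb E\sum_j|x_j|^3=O\Big(\frac{\sigma^3}{\sqrt r}\Big).$$

Apply Markov's inequality to the last two quantities and to $|\theta|$. With probability at least $1-\delta/2$, for all gates and all allowed shifts, the two multipliers differ by at most $\eta=\mathrm{poly}(m,R,\Lambda,1/\delta)/\sqrt r$.

The projection $P\mapsto(P-GPG)/2$ does not increase the operator norm. Each gate is therefore replaced by a map within distance $2\eta$ of it, in the norm induced by the operator norm. The total error is at most $(1+2\eta)^m-1$, which is below $\varepsilon/2$ for polynomially large $r$. ∎

**Lemma 2.** *For every multilinear $g$,*

$$\mathbb E_x\sup_{\sum_t h_t^2/\beta_t\le R^2}|g(x+h)|^2\le e^{R^2/\rho}\|g\|_\rho^2 .$$

*Proof.* Expand $g(x+h)=\sum_Vh^V\partial_Vg(x)$ over sets $V$ of gates. By Cauchy–Schwarz,

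$$|g(x+h)|^2\le\prod_t\Big(1+\frac{h_t^2}{\rho\beta_t}\Big)\sum_V\rho^{|V|}\beta^V|\partial_Vg(x)|^2 .$$

The product is at most $e^{R^2/\rho}$. The monomials $x^T$ are orthogonal, so the sum has expectation $\sum_T|\hat g(T)|^2\beta^T\sum_{V\subseteq T}\rho^{|V|}=\|g\|_\rho^2$. ∎

**Lemma 3.** *Consider a weighted directed graph with a root, allowing parallel edges. Suppose the outgoing weight is at most $a_0$ at the root and at most $a\ge1$ at every other vertex. Give each tree directed away from the root the product of its edge weights. Then the trees with at most $j$ edges have total weight at most $(ea)^je^{a_0/a}$.*

*Proof.* Divide every edge weight by $ea$. By induction on height, the trees hanging from a non-root vertex have total weight at most $e$. Indeed, each outgoing edge of weight $v$ contributes a factor at most $1+ev$, and these weights sum to at most $1/e$. The same argument gives $e^{a_0/a}$ at the root. Undoing the rescaling costs at most $(ea)^j$. ∎

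Define the *overlap graph* as follows. Join two gates when their supports intersect, and join $O$ to every gate that anticommutes with it. An active gate anticommutes with $O$ or with a jump already made. Hence $T\cup\{O\}$ is connected whenever $\hat F(T)\ne0$.

Let $\tau(T)$ be the number of spanning trees of $T\cup\{O\}$. Let $n_j(T)$ be the number of gates of $T$ acting on qubit $j$, and put

$$\mu(T)=\prod_{t\in T}\ \max_{j\in\mathrm{supp}\,G_t}n_j(T).$$

The next bound is in the spirit of Ref. [16].

**Lemma 4.** *If $T\cup\{O\}$ is connected, then $\mu(T)\le8^{|T|}\tau(T)$.*

*Proof.* There are at least $\mu(T)$ maps $T\to T$ that send each gate to itself or to an overlapping gate. Each component of such a map contains exactly one cycle. Delete one arrow from each cycle, and extend the resulting forest to a spanning tree of $T\cup\{O\}$.

A given tree contains at most $2^{|T|}$ forests. Given the forest, the map is determined by the deleted arrow in each component. A component of size $s$ offers at most $s^2\le4^s$ choices for that arrow. So each tree arises from at most $8^{|T|}$ maps. ∎

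We now introduce the recursion. Draw independent signs $s_t=\pm1$ with mean $\sqrt{1-\beta_t}$. Take matrices $W_O,W_1,\dots,W_{m'}$ and initialize $V_Q=W_Q$ for every index $Q$. For $t=1,\dots,m'$, update every index $Q\in\{O,t+1,\dots,m'\}$ whose Pauli string anticommutes with $G_t$:

$$V_Q\ \leftarrow\ s_tV_Q+i\,x_t\,V_tV_Q . \tag{S3}$$

This takes $O(m'^2)$ matrix products.

Expanding the final $V_O$ gives a sum of *words* in the matrices $W$. Each word has $W_O$ as its rightmost letter. Its coefficient is a scalar of modulus one, times one factor $x_t$ for each occurrence of $W_t$.

**Lemma 5.** *The words that use each gate of $T$ once, and no other gate, correspond to choices of a parent for every $t\in T$. The parent is $O$ or a later gate of $T$, and it must anticommute with $G_t$. If the $W$'s are the Pauli operators themselves, the sum of these terms has expectation value in $|\mathbf 0\rangle$ whose mean over $s$ is $\hat F(T)x^T$.*

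*Proof.* The first statement records the index $Q$ in whose update (S3) the factor $V_t$ was inserted.

For the second, work modulo all $x_t^2$. Let $\phi_t$ fix the Pauli strings commuting with $G_t$, and send the others to $s_tP+ix_tG_tP$. This map is multiplicative. If at most one of $P,P'$ anticommutes with $G_t$, this is immediate. If both do, then

$$\phi_t(P)\phi_t(P')=PP'+is_tx_t(PG_tP'+G_tPP')=PP'.$$

Thus $\Phi_t=\phi_1\circ\dots\circ\phi_t$ is multiplicative. For $P$ anticommuting with $G_t$, it follows that

$$\Phi_t(P)=s_t\Phi_{t-1}(P)+ix_t\Phi_{t-1}(G_t)\Phi_{t-1}(P).$$

This is (S3), so $V_O=\Phi_{m'}(O)$. Finally, averaging $\phi_t$ over $s_t$ gives (S1). ∎

The next lemma is the core of the algorithm.

**Lemma 6.** *Let $k,w,\Lambda\ge1$ and $\Delta\ge\max(w,2)$. Suppose that:*

- *each generator acts on at most $\Delta$ qubits and flips at most $w$ of them;*
- *the gates acting on any one qubit have total variance at most $\Lambda$;*
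- *either $|A|>wk$, or the load of $O$ is at most $3k\Delta\Lambda$.*

*Then one can sample a real multilinear polynomial $\tilde F$ of degree at most $k$ such that*

$$\mathbb E\|\tilde F-F_{\le k}\|_\rho^2\le\Delta^{-k}\qquad(0<\rho\le1).$$

*Building and evaluating it costs $\mathrm{poly}(N,m')\,(\Delta\Lambda)^{O(wk)}$.*

*Proof.* If $|A|>wk$, then $F_{\le k}=0$ and we take $\tilde F=0$. So assume $|A|\le wk$.

Apply Lemma 3 to the overlap graph, giving weight $\beta_t$ to each edge into gate $t$. With $a=\Delta\Lambda$, we obtain

$$\sum_{|T|\le k}\tau(T)\beta^T\le\Theta:=(e^4\Delta\Lambda)^k. \tag{S4}$$

Set

$$p=\Delta^{-2},\qquad B=(2w+3)k,\qquad E=\lceil\log_2(4\cdot64^k\,\Theta\,\Delta^k)\rceil .$$

*Step 1: random choices.* In addition to the signs $s_t$, make the following independent choices.

- *Keep* each qubit with probability $p$.
- Give each qubit $j$ a uniform *bucket* $b(j)\in\{1,\dots,B\}$.
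- Give each qubit $j$ a uniform $(k+2)$-th root of unity $\zeta_j$.
- Give each gate a uniform *color* in $\{1,\dots,k\}$.

Write $O|\mathbf 0\rangle=\omega X^A|\mathbf 0\rangle$, where $X^A=\prod_{j\in A}X_j$ and $|\omega|=1$. Since $O$ is always the rightmost letter, we represent that letter by $X^A$. The anticommutation tests in (S3) still use $O$.

*Step 2: the matrices.* Fix a vector $\mathbf n\in\{0,\dots,k+1\}^B$ with $\sum_in_i\le2k\Delta$. It is a guess for the number of times a word visits each bucket. The matrices act on the tensor product of five registers:

- $B$ qubits;
- $B$ counters, with counter $i$ ranging over $0,\dots,n_i$;
- $B$ binary flags;
- a set of used colors;
- a *grade* in $\{0,\dots,E\}$.

The matrix of a letter is zero if the letter flips a qubit that is not kept. It is also zero if two kept qubits in its support share a bucket. Otherwise it does the following for each kept qubit $j$ in its support, with $i=b(j)$.

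1. It applies the letter's Pauli factor on $j$ to register qubit $i$.
2. It multiplies by $\zeta_j^{1-n_i}$ if counter $i$ is zero, and by $\zeta_j$ otherwise.
3. It increases counter $i$ by one.
4. It sets flag $i$ to one if the letter flips $j$.

The matrix of a gate $t$ also inserts its color into the set and adds $\lceil\log_2\nu_t\rceil$ to the grade, where

$$\nu_t=\max\big(\{1\}\cup\{n_{b(j)}:\ j\in\mathrm{supp}\,G_t\text{ is kept}\}\big).$$

The result is zero if the color was already present, or if a counter or the grade overflows.

*Step 3: the estimator.* Run (S3) with these matrices. Apply $V_O$ to the vector in which all registers are zero or empty. Add up the components in which the $B$ qubits are all zero and the counters equal $\mathbf n$, with weights

$$\frac{p^{-d}}{q_B(u)\,q_k(c)},\qquad\text{where}\quad q_B(u)=\frac{B!}{(B-u)!\,B^u}\ge e^{-B}.$$

Here $d$ is the number of flags set, $u$ is the number of nonzero entries of $\mathbf n$, and $c$ is the number of used colors. Sum over $\mathbf n$, multiply by $\omega$, and call the result $Y(x)$.

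The colors remove every word with a repeated gate or with more than $k$ gates. So $Y$ is multilinear of degree at most $k$.

*Step 4: the mean.* Fix a word with gate set $T$, where $|T|\le k$. Its letters flip at most $2wk$ qubits, and their supports have total size at most $2k\Delta$. Only one vector $\mathbf n$ can accept the word, namely its actual vector of bucket counts.

The colors are distinct with probability $q_k(|T|)$, which cancels the corresponding weight.

Next average over the phases. Suppose a bucket is visited through two different qubits. A qubit other than its first visitor then contributes $\zeta_j^v$ with $1\le v\le k$, which has mean zero. If each bucket is visited through at most one qubit, the phases multiply to one. So the word survives only if $b$ is injective on the kept qubits that it touches.

In that case $u$ is the number of those qubits, and $d$ is the number of qubits flipped by its letters. The register computes the true expectation value of the word, because a qubit that is not kept is never flipped and its $Z$ factors act trivially.

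All flipped qubits are kept with probability $p^d$. Given the kept set, $b$ is injective on the touched qubits with probability $q_B(u)$ if $u\le B$, and never otherwise. These probabilities cancel the remaining weights.

For injective $b$, the final grade depends only on $T$ and the kept set. Therefore every word with gate set $T$ is multiplied by the same number

$$\kappa(T)=\Pr[\,u\le B\text{ and the grade is at most }E\mid\text{all flipped qubits are kept}\,].$$

Lemma 5 now gives

$$\mathbb E\,\hat Y(T)=\kappa(T)\hat F(T). \tag{S5}$$

*Step 5: the bias.* At most $k\Delta$ qubits are touched without being flipped. Hence

$$\Pr[u>B]\le\Pr[\mathrm{Bin}(k\Delta,p)\ge3k]\le\Big(\frac e{3\Delta}\Big)^{3k}\le\Delta^{-3k}.$$

For injective $b$ and a kept $j\in\mathrm{supp}\,G_t$ with $t\in T$, we have $n_{b(j)}\le n_j(T)+1\le2n_j(T)$. The grade is therefore at most $2k+\log_2\mu(T)$. Consequently $1-\kappa(T)\le\Delta^{-3k}$ whenever $\mu(T)\le2^{E-2k}$.

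By (S2), these sets contribute at most $2^k\Delta^{-6k}\le\Delta^{-k}/4$ to $\|\mathbb EY-F_{\le k}\|_\rho^2$.

For the other sets, use $|\hat F(T)|\le1$, Lemma 4 and (S4). They contribute at most

$$2^k\,2^{2k-E}\,8^k\,\Theta\le\Delta^{-k}/4 .$$

*Step 6: the variance.* Fix all random choices, and suppose $\hat Y(T)\neq0$. Then all flipped qubits are kept and the grade is at most $E$.

Two anticommuting gates share a qubit that one of them flips, and that qubit is kept. Gate $t$ therefore has at most $1+\Delta\nu_t\le(\Delta+1)\nu_t$ possible parents. By Lemma 5, at most $(\Delta+1)^k2^E$ words have gate set $T$.

Each such word contributes at most $p^{-2wk}e^{B+k}$ in modulus. Thus $|\hat Y(T)|\le(\Delta\Lambda)^{O(wk)}$. Also, $\hat Y(T)=0$ unless $\tau(T)\ge1$. By (S4),

$$\|Y\|_\rho^2\le(\Delta\Lambda)^{O(wk)} .$$

Let $\tilde F$ be the real part of the average of $(\Delta\Lambda)^{O(wk)}$ independent copies of $Y$. The variance can then be made at most $\Delta^{-k}/2$. Together with Step 5, this proves the error bound.

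*Step 7: the cost.* Since $B\ge k$, the number of vectors $\mathbf n$ is at most

$$\binom{2k\Delta+B}{B}\le\big(e(2\Delta+1)\big)^B .$$

The inequality of arithmetic and geometric means gives $\prod_i(n_i+1)\le(2\Delta+1)^B$. So the matrices have dimension at most

$$4^B(2\Delta+1)^B\,2^k(E+1)=(\Delta\Lambda)^{O(wk)} .$$

The stated cost follows from (S3). ∎

**From Lemma 6 to a surrogate.** Put

$$\varepsilon_0=\tfrac18\,\varepsilon^2\delta\,e^{-R^2/\rho}.$$

Suppose $k$ satisfies

$$\Delta^{-k}+\|F_{>k}\|_\rho^2\le\varepsilon_0 . \tag{S6}$$

Then $\mathbb E\|\tilde F-F\|_\rho^2\le\varepsilon_0$. By Lemma 2 and Markov's inequality, $|\tilde F-F|\le\varepsilon/2$ throughout the ball with probability at least $1-\delta/2$.

Together with Lemma 1, this shows that $\tilde F$, written in terms of the original angles, is an $(\varepsilon,\delta,R)$-surrogate. It remains to choose $k$ in each theorem.

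## Proof of Theorem 1

We may assume $\Lambda\ge1$. Put $\gamma=e^{-2w\Lambda}$. We first show that the number of jumps has an exponential moment.

For $Q\in\{O,G_1,\dots,G_{m'}\}$, set $\psi_0(Q)=1$. If $Q$ commutes with $G_t$, set $\psi_t(Q)=\psi_{t-1}(Q)$. Otherwise set

$$\psi_t(Q)=\psi_{t-1}(Q)\big[1+\beta_t\big(e^\gamma\psi_{t-1}(G_t)-1\big)\big].$$

The bracket is at least one.

Suppose the jump process is at a product $Q_1\cdots Q_v$ of these strings, up to a phase, with gates $t,\dots,1$ still to be read. We claim that

$$\mathbb E\,e^{\gamma\cdot(\text{number of remaining jumps})}\le\prod_{i}\psi_t(Q_i).$$

This follows by induction on $t$. An inactive gate changes nothing. An active gate multiplies the inductive bound by the bracket, and it anticommutes with at least one $Q_i$, which supplies that bracket.

Let $\alpha_\ell$ be $\gamma$ plus the largest value of $\log\psi(Q)$ after layer $\ell$, so that $\alpha_0=\gamma$. The generators of a layer commute, so their own values of $\psi$ do not change during that layer. Every $Q$ has load at most $w\lambda_\ell$ within layer $\ell$. As long as $\alpha_{\ell-1}\le1$, we therefore have

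$$\alpha_\ell\le\alpha_{\ell-1}+w\lambda_\ell(e^{\alpha_{\ell-1}}-1)\le(1+2w\lambda_\ell)\,\alpha_{\ell-1}.$$

By induction, $\alpha_\ell\le\gamma e^{2w\Lambda}=1$ for all $\ell$. Hence the jump set $T$ satisfies $\mathbb E\,e^{\gamma|T|}\le e$.

Take $\rho=\gamma/2$. By (S2),

$$\|F_{>k}\|_\rho^2\le\mathbb E\big[e^{\gamma|T|/2}\,\mathbf 1_{|T|>k}\big]\le e^{1-\gamma k/2}.$$

Lemma 6 applies with $\Delta=\max(w,2)$, since the load of $O$ is at most $\Lambda$. Condition (S6) holds with $k=O(\gamma^{-1}\log(1/\varepsilon_0))$. The cost is

$$\mathrm{poly}(N,m')\,(\Delta\Lambda)^{O(wk)},$$

which has the form (2), with $C=e^{O(w\Lambda)}$. ∎

## Proof of Theorem 2

**The normal form.** Each block gives two layers of commuting generators. Up to sign, the generator located on qubit $i$ in block $\ell$ is

$$X_iZ^{\Gamma_\ell(i)}\qquad\text{or}\qquad Y_iZ^{\Gamma_\ell(i)},$$

where $Z^{\Gamma_\ell(i)}$ is the product of $Z$ over the neighbors of $i$ in $\Gamma_\ell$.

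There is one exception. If the last $R_x$ gate on qubit $i$ has center $\pm\pi/2$, the generator of the final $R_y$ gate becomes $Z_i$. In that final layer no other jump flips qubit $i$, so this gate is active only when $i\in A$.

We record the properties that we need.

- Every generator flips at most one qubit and has weight at most $DS+1$.
- The gates *located* on one qubit have total variance $2L\sigma^2=1/S$.
- In each layer, at most $DS+1$ original gates *act* on a given qubit. Their variance, summed over all layers, is at most $D+1$.
- A generator located on $i$ in block $\ell$ can anticommute with one located on $i'$ in block $\ell'$ only if $i'\in\{i\}\cup\Gamma_\ell(i)\cup\Gamma_{\ell'}(i)$. Its load is therefore at most $2D+1$.

It remains to bound the load of $O$. The centers of the last block are single-qubit Clifford gates, so they preserve the weight of a term. Conjugating the term back to block $\ell$ multiplies it by $Z$ factors on the neighbors of $A$ in $\Gamma_\ell$ and $\Gamma_L$. Thus at most $DS(1+2|A|)$ original gates in each layer anticommute with $O$, and

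$$\mathrm{load}(O)\le D(1+2|A|). \tag{S7}$$

Put $a=2D+2$ and $S_0=(4e^2a)^4$.

**The case $S<S_0$.** The weights of the generators and the size $|A|\le DS$ are bounded in terms of $D$. All the per-layer variances above are then $O(1/L)$, with constants depending only on $D$. Theorem 1 applies.

**The case $S\ge S_0$.** Consider a set $T$ with $|T|=j$ and $\hat F(T)\ne0$. Necessarily $|A|\le j$.

Read the jumps from last to first. Call a jump *old* if it is located on a qubit of $A$, or on the same qubit as a jump already read. Call it *new* otherwise.

A new jump flips a qubit that was not flipped before, since the exceptional gates $Z_i$ can only give old jumps. The final string flips no qubit, so an old jump must undo that flip. Different new jumps lie on different qubits. Hence at least $j/2$ of the jumps are old.

Build a tree on $T\cup\{O\}$ as follows.

- Attach a new jump $t$ to $O$ or to a jump already read that anticommutes with it. Give this edge weight $\beta_t$.
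- Attach an old jump $t$ to a jump already read on the same qubit, or to $O$ if its qubit lies in $A$. Give this edge weight $S\beta_t$.

The weight of this tree is at least $S^{j/2}\beta^T$.

The possible edges leaving a gate have total weight at most $(2D+1)+1=a$. By (S7), those leaving $O$ have total weight at most

$$D(1+2|A|)+|A|\le a(j+1).$$

Lemma 3 gives

$$\sum_{|T|=j}\hat F(T)^2\beta^T\le S^{-j/2}(ea)^je^{j+1}.$$

Take $\rho=1$. Since $2e^2a\,S^{-1/4}\le1/2$,

$$\|F_{>k}\|_1^2\le e\sum_{j>k}(2e^2a)^jS^{-j/2}\le e\,S^{-k/4}.$$

Now apply Lemma 6 with $w=1$, $\Delta=DS+1$ and $\Lambda=D+1$. Its hypothesis on $O$ follows from (S7).

The left side of (S6) is at most $4S^{-k/4}$. Choose the least $k\ge1$ for which this is at most $\varepsilon_0$. Then

$$S^k\le S\,(4/\varepsilon_0)^4 .$$

Since $\Delta\Lambda\le S^3$ and $S\le N$, the cost $\mathrm{poly}(N,m')\,S^{O(k)}$ has the form (2). ∎

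## Proof of Theorem 3

**The instance.** Label the qubits $0,1,\dots,n$, where $n=N-1$. Take $H=Z_0$ and $L=4n$. Draw every angle from $\mathcal G_1(\sigma^2)$, with $\sigma^2=1/(8n)$.

For $j=1,\dots,n$, let $\Gamma_{2n+j}$ be the single edge $\{0,j\}$. Let every other $\Gamma_\ell$ be empty. This is realized by taking $CZ_\ell$ to be the symmetric difference of $\Gamma_\ell$ and $\Gamma_{\ell-1}$.

In this proof we use the original gates, without refinement.

**Hermite coefficients.** The functions $\chi_T=\prod_{t\in T}(\theta_t/\sigma)$ are orthonormal. Expand $f$ in Pauli paths, where an active gate contributes $\cos\theta_t$ or $\pm\sin\theta_t$. By parity, only the path with jump set $T$ contributes to $\mathbb E[f\chi_T]$.

We have $\mathbb E\cos\theta=e^{-\sigma^2/2}$ and $\mathbb E[\theta\sin\theta]/\sigma=\sigma e^{-\sigma^2/2}$. So if that path exists, has $v$ active gates and ends in a string that flips no qubit, then

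$$|\mathbb E[f\chi_T]|^2=\sigma^{2|T|}e^{-\sigma^2v}. \tag{S8}$$

Otherwise the coefficient is zero.

**A block-diagonal matrix.** For each $k$-element set $J\subseteq\{1,\dots,n\}$, define two families of gate sets.

- A *late set* contains one $R_y$ gate on qubit $0$ from the last $n$ blocks. For each $j\in J$, it also contains the $R_y$ gate on qubit $j$ in block $2n+j$. There are $n$ late sets for each $J$.
- An *early set* contains one $R_y$ gate on qubit $0$ and one $R_x$ gate on each $j\in J$, all from the first $2n$ blocks. There are $(2n)^{k+1}$ early sets for each $J$.

Form the matrix with entries $\mathbb E[f\chi_{T'}\chi_{T''}]$, where $T'$ is an early set and $T''$ is a late set. If they belong to different sets $J$, some qubit is flipped exactly once and the entry vanishes. The matrix is therefore block diagonal, with $\binom nk$ blocks.

Suppose $T'$ and $T''$ belong to the same $J$. Reading backwards, the first jump takes $Z_0$ to $X_0$, up to sign. Each generator $Y_jZ_0$ with $j\in J$ is then active. Since $k$ is even, the string at the middle of the circuit is $X_0\prod_{j\in J}Y_j$, up to sign. The early jumps turn it into $Z_0\prod_{j\in J}Z_j$. So the path exists and ends in a diagonal string.

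Each of the $2L$ layers has at most $k+2$ active gates, which gives $\sigma^2v\le k+2$. Also $|T'\cup T''|=2k+2$. By (S8), every block has squared Frobenius norm at least

$$n(2n)^{k+1}(8n)^{-(2k+2)}e^{-(k+2)}=e^{-(k+2)}\,32^{-(k+1)}\,n^{-k}.$$

**The rank bound.** The corresponding coefficient matrix of $\sum_{i\le K}a_i(\theta')b_i(\theta'')$ has rank at most $K$. By Bessel's inequality and the Eckart–Young theorem, the mean-square error is at least the sum of the squared singular values of our matrix after the largest $K$ are removed.

Removing $K$ singular values leaves at least $\binom nk-K$ blocks untouched. If $K\le\frac12\binom nk$, then $\binom nk\ge(n/k)^k$ shows that the error is at least

$$\tfrac12\binom nk e^{-(k+2)}32^{-(k+1)}n^{-k}\ \ge\ \frac{(32ek)^{-k}}{64e^2}\ \ge\ (2000k)^{-k},$$

where the last step uses $k\ge2$. ∎

## Discussion remark

The obstacle for local observables with CZ graphs of unbounded degree is specific. Two generators can each have a very large load while their product has a small one, because their long $Z$ strings cancel. The recursion (S3) evolves them separately. It remains exact, but the sum (S4) that controls its variance is no longer small enough. Removing the degree condition from Theorem 2 would require a version of Lemma 6 that performs these cancellations before sampling.
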